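# Tight Examples for Chain Decomposition Bounds on Uniformly Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the chain decomposition lower bound of Chekuri and Bender can be from the optimal makespan. Precedence constrained jobs are to be run on $m$ machines with speeds $s_1\ge\dots\ge s_m$. The total size of any $u$ disjoint chains, divided by $s_1+\dots+s_u$, is a lower bound on the makespan. Chekuri and Bender choose the chains greedily. They showed that the *gap*, the worst ratio of the optimum to their bound, is $\Omega(\log m/\log\log m)$ and $O(\log m)$, and is at most $6K$ for $K$ distinct speeds.

We show that the gap is $\Theta(\log m)$, whether the chains are chosen greedily or optimally. For optimally chosen chains we give a formula for the gap of *every* speed vector, correct up to an absolute additive constant. On identical machines the formula is Graham's $2-1/m$. For optimally chosen chains, the worst gap is $\frac14\ln m+O(1)$ and exactly $2K$ if preemption is allowed. Without preemption it lies between $0.48\ln m$ and $0.5\ln m+O(1)$, and it is $2K+O(1)$. Greedy chains increase these gaps by a factor of at most $e/(e-1)$. Finally, under the combinatorial Boolean matrix multiplication conjecture, the exponents in the known running times for computing the greedy bound exactly, $O(n^3)$ for $n$ jobs and $O(n^{2.5})$ for unit jobs, are optimal for combinatorial algorithms.

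## 1 Introduction

The analysis of a scheduling algorithm can only be as good as the lower bound it uses. For precedence constrained jobs on $m$ identical machines, Graham [8] used the larger of the longest chain and the average load. The worst ratio of the optimum to this bound is $2-1/m$. We ask for the corresponding number when the machines have different speeds.

The problem is $Q|prec|C_{\max}$. We are given $n$ jobs with sizes $p_j>0$, a partial order $\prec$ on them, and machines with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ occupies machine $i$ for time $p_j/s_i$ and must wait until all its predecessors are complete. We write $C^*_{\max}$ for the least makespan of a non-preemptive schedule. We write $C^\circ_{\max}$ for the least makespan when jobs may be interrupted and resumed on any machine.

Jaffe [12] gave an $O(\sqrt m)$ approximation. Chudak and Shmoys [6] obtained $O(\log m)$ from a linear program, and showed that this program has integrality gap $\Omega(\log m/\log\log m)$. Chekuri and Bender [5] replaced the linear program by a combinatorial bound. They repeatedly remove a longest chain, and compare the first $u$ chains with the $u$ fastest machines. Their schedule is within $O(\log m)$ of this bound, and within $6K$ if there are $K$ distinct speeds. They noted that the instance of [6] gives their bound a gap of $\Omega(\log m/\log\log m)$ as well.

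Later, Woeginger [18] gave a 2 approximation for disjoint chains. Li [14] rounded the linear program within $O(\log m/\log\log m)$, which matches its integrality gap. Bazzi and Norouzi-Fard [1] ruled out constant ratios under a hypothesis on $k$-partite graphs. For the chain decomposition bound we know of no improvement on the estimates in [5].

We show that the gap of this bound is $\Theta(\log m)$, so Li's improvement has no analogue for it. Our main result is more precise. Let $f(w)$ be the optimal makespan of $w$ *independent unit* jobs on the given machines, let $F$ be the least concave majorant of $f$, and put
$$\gamma=\sum_{i=1}^m (s_i-s_{i+1})F(i),\qquad s_{m+1}=0 .$$
Consider the best bound obtainable from any chain decomposition. For every speed vector, its gap lies between $\gamma$ and $\gamma+c$, where $c$ is an absolute constant. The same holds for preemptive schedules, with $f$ defined preemptively and with $c=1$. Maximizing over the speeds gives the following gaps for the best decomposition.

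| | $m$ machines | $K$ distinct speeds |
|---|---|---|
| preemptive | $\frac14\ln m+O(1)$ | exactly $2K$ |
| non-preemptive | between $\frac13\log_2 m\approx0.481\ln m$ and $\frac12\ln m+O(1)$ | $2K+O(1)$ |

The lower bounds in the table hold for every decomposition. For the greedy decomposition of [5], the upper bounds hold after multiplication by $e/(e-1)$. Our constant $c$ is large, and we claim no running time for the schedules in the upper bounds. Their purpose is to show that the examples are tight.

The examples are series of layers of equal jobs, in the spirit of the instance in [6]. Most of the work goes into showing that no other instance is worse by more than an additive constant. For this we give each job a share of the machines, taken from an equilibrium distribution on chains.

Several ingredients have earlier sources. The potential function is the one Beckmann, McGuire, and Winsten [2] used for traffic equilibria. Prasanna and Musicus [16] used machine shares that form a flow to schedule malleable jobs; see also [15]. Our time windows generalize the intervals that Kahn and Kim [13] derive from the entropy of a poset. Largest unions of chains were studied by Greene [9], and their description by network flows goes back to Frank [7].

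Section 2 recalls the bound and defines $\gamma$. The examples are in Section 3 and the matching upper bound is in Section 4. Section 5 derives the table. Section 6 gives conditional lower bounds on the time needed to compute the greedy bound.

## 2 Preliminaries

Put $s_i=0$ for $i>m$. Let $S(u)=s_1+\dots+s_u$ for integers $u\ge0$, and extend $S$ linearly between consecutive integers. Then $S$ is concave and nondecreasing, and $u/S(u)$ is nondecreasing. For a function $H$ with $H(0)=0$ we write
$$\langle H\rangle=\sum_{i=1}^m(s_i-s_{i+1})H(i)=\sum_{i=1}^m s_i\bigl(H(i)-H(i-1)\bigr).$$
This expression is linear and monotone in $H$. For every real $u\ge0$,
$$\langle \min\{u,\cdot\}\rangle=S(u).\tag{1}$$

A *chain* is a possibly empty set of pairwise comparable jobs. Its length $|P|$ is the sum of their sizes. A *chain decomposition* $\mathcal P$ is a partition of the jobs into chains with $|P_1|\ge|P_2|\ge\cdots$, padded with empty chains. As in [5], it is *maximal* if each $P_i$ is a longest chain among the jobs outside $P_1,\dots,P_{i-1}$.

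**Definition 1.** *For an integer $u\ge 0$, let $\Lambda(u)$ be the largest total size of a union of $u$ chains. Define*
$$B_{\mathcal P}=\max_{u\ge1}\frac{|P_1|+\dots+|P_u|}{S(u)},\qquad G=\max_{\mathcal P}B_{\mathcal P}=\max_{u\ge1}\frac{\Lambda(u)}{S(u)}.$$
*The* gaps *of a speed vector are $\rho=\sup C^*_{\max}/G$ and $\rho^\circ=\sup C^\circ_{\max}/G$, taken over all instances with these speeds.*

Large values of $u$ give the average load, so for maximal $\mathcal P$ the number $B_{\mathcal P}$ is exactly the bound of [5]. Since $u$ chains can use at most $u$ machines at a time, $B_{\mathcal P}\le G\le C^\circ_{\max}\le C^*_{\max}$. The next lemma is the usual analysis of greedy coverage; see [3] for the case of chains.

**Lemma 1.** *If $\mathcal P$ is maximal then $B_{\mathcal P}\ge(1-1/e)G$.*

*Proof.* Fix $u$ chains whose union has size $\Lambda(u)$. After $P_1,\dots,P_{i-1}$ are removed, one of these chains still has length at least $(\Lambda(u)-\sum_{k<i}|P_k|)/u$. Hence so does $P_i$. By induction, $\sum_{i\le u}|P_i|\ge(1-(1-1/u)^u)\Lambda(u)$. ∎

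We use the following classical result.

**Theorem 1 (Horvath, Lam, and Sethi [11]).** *Independent jobs can be scheduled preemptively in time $\tau$ if and only if, for every $k$, any $k$ of them have total size at most $\tau S(k)$.*

For an integer $w\ge 0$, let $f(w)$ and $f^\circ(w)$ be the non-preemptive and preemptive optima for $w$ independent unit jobs. Theorem 1 gives $f^\circ(w)=w/S(w)$ for $w\ge1$. Also
$$f(w)\le d\iff N(d)\ge w,\qquad\text{where } N(d)=\sum_i\lfloor ds_i\rfloor. \tag{2}$$

**Definition 2.** *Let $F$ be the least concave function on $[0,\infty)$ that is at least $f$ on the integers. Define $F^\circ$ from $f^\circ$ in the same way. Put $\gamma=\langle F\rangle$ and $\gamma^\circ=\langle F^\circ\rangle$.*

For example, on $m$ machines of speed 1 we have $f(w)=\lceil w/m\rceil$ and $F(w)=1+(w-1)/m$ for $w\ge1$. Hence $\gamma=F(m)=2-1/m$.

**Lemma 2.** *The functions $F$ and $F^\circ$ are nondecreasing, are linear between consecutive integers, and equal $1/s_1$ at $1$. For real $w\ge0$ and integer $i\ge1$,*
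$$\frac{w}{S(m)}\le F^\circ(w)\le F(w)\le\min\Bigl\{\frac w{s_1},\ \frac{w+i}{S(i)},\ 2F^\circ(w)\Bigr\}.$$

*Proof.* Using machine 1 alone gives $f(w)\le w/s_1$, and $f(1)=f^\circ(1)=1/s_1$. Since $N(d)\ge dS(i)-i$, we have $f(w)\le (w+i)/S(i)$. Taking $i=w$ gives $f\le2f^\circ\le 2F^\circ$. All three upper bounds are concave in $w$, so they pass to $F$.

Interpolating a concave function linearly between the integers keeps it concave and does not increase it. So the least majorants are linear between consecutive integers. The lower bounds now follow from $w/S(m)\le f^\circ(w)\le f(w)$. Finally, a nonnegative concave function on $[0,\infty)$ is nondecreasing. ∎

## 3 The examples

The lengths of the chains tell us how much parallelism an instance has, but not when it is available. The examples exploit this by making different amounts of parallelism available at different times.

**Definition 3.** *A* layered instance *consists of a sequence of layers. Layer $t$ has $w_t$ pairwise incomparable jobs of size $h_t$, and each of them precedes every job in every later layer.*

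The layers must be run one after another, and a chain has at most one job in each. Therefore
$$\Lambda(u)=\sum_t h_t\min\{u,w_t\},\qquad C^*_{\max}=\sum_th_tf(w_t),\qquad C^\circ_{\max}=\sum_t h_tf^\circ(w_t).\tag{3}$$
For layered instances we use the first formula to define $\Lambda$ at real arguments too. We begin with the simplest example that has a logarithmic gap.

**Theorem 2.** *For every $m$ there are two instances on the same $m$ machines, both with $G=1$, whose maximal chain decompositions all have the same chain lengths. The first has $C^*_{\max}=1$ and the second has $C^\circ_{\max}>\frac14\ln m$.*

*Proof.* Let $s_i=\sqrt i-\sqrt{i-1}$ for $i\le m$, so that $S(i)=\sqrt i$. The first instance has $m$ independent jobs of sizes $s_1,\dots,s_m$. The second has layers $i=1,\dots,m$, where layer $i$ has $i$ jobs of size $s_i-s_{i+1}$.

In the second instance, the $i$th chain of a maximal decomposition takes one job from each of the layers $i,\dots,m$. Its length is $s_i$. By (1) and (3) we have $\Lambda=S$ and
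$$C^\circ_{\max}=\sum_{i=1}^m(s_i-s_{i+1})\sqrt i=\sum_{i=1}^m s_i^2\ge\sum_{i=1}^m\frac1{4i}>\frac14\ln m.\qquad∎$$

Thus *any* lower bound that depends only on the speeds and the chain lengths of a maximal decomposition has gap $\Omega(\log m)$. We next construct an example for arbitrary speeds.

**Theorem 3.** *For every speed vector there are layered instances with $\Lambda\le S$ on $[0,\infty)$ and with $C^*_{\max}$ arbitrarily close to $\gamma$. The same holds for $C^\circ_{\max}$ and $\gamma^\circ$. Hence $\rho\ge\gamma$ and $\rho^\circ\ge\gamma^\circ$.*

*Proof.* For an integer $U\ge m$, let $F_U$ be the least concave majorant on $[0,U]$ of the values $f(0),\dots,f(U)$. Let $0=w_0<w_1<\dots<w_r=U$ be its endpoints and breakpoints. These are integers, and $F_U(w_t)=f(w_t)$. Put
$$\lambda_t=\frac{S(w_t)-S(w_{t-1})}{w_t-w_{t-1}}\quad(1\le t\le r),\qquad\lambda_{r+1}=0.$$
Since $S$ is concave and nondecreasing, $h_t=\lambda_t-\lambda_{t+1}$ is nonnegative. Let layer $t$ have $w_t$ jobs of size $h_t$, and omit it if $h_t=0$.

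By (3), $\Lambda$ has slope $\lambda_t$ on $(w_{t-1},w_t)$ and is constant after $U$. So it interpolates $S$ at the points $w_t$, and $\Lambda\le S$. Summation by parts gives
$$C^*_{\max}=\sum_t\bigl(S(w_t)-S(w_{t-1})\bigr)\frac{f(w_t)-f(w_{t-1})}{w_t-w_{t-1}}=\sum_{i=1}^U s_i\bigl(F_U(i)-F_U(i-1)\bigr)=\langle F_U\rangle .$$
As $U$ grows, $F_U$ increases pointwise and stays below $F$. Its limit is a concave majorant of $f$, and so equals $F$. Hence $\langle F_U\rangle\to\gamma$. The same proof applies with $f^\circ$ in place of $f$. ∎

## 4 A matching upper bound

In a layered instance, a job in a layer of width $w$ is entitled to a $1/w$ share of the machines. It also lies on a random maximal chain with probability $1/w$. We use the second description to give a width to each job of an arbitrary instance.

Let $Y$ be the convex hull of the incidence vectors of the chains. For $y\in Y$ with all coordinates positive, the *width* of job $j$ is $w_j=1/y_j\ge1$.

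**Lemma 3.** *Let $\varphi$ be continuous on $[1,\infty)$ with $\varphi(w)\ge w/S(m)$. There are a positive vector $y\in Y$ and* windows *$I_j=[a_j,e_j)$ of length $p_j\varphi(w_j)$ with the following properties.*

1. *If $j\prec k$ then $e_j\le a_k$.*
2. *All windows lie in $[0,T]$, where $T=\sum_jp_jy_j\varphi(w_j)$.*
3. *At every time $t$, $\sum_{j:\,t\in I_j}y_j\le1$.*

*Proof.* Let $\Phi(x)=-\int_x^1\varphi(1/z)\,dz$. This function is nonpositive on $(0,1]$ and tends to $-\infty$ at 0. The polytope $Y$ contains a positive vector, so $\sum_jp_j\Phi(y_j)$ attains its maximum over $Y$ at a positive vector $y$.

For any chain $P$, the derivative at $y$ in the direction of the incidence vector of $P$ is at most zero. This says that
$$\sum_{j\in P}p_j\varphi(w_j)\le\sum_jp_jy_j\varphi(w_j)=T.$$
Start each window as early as property 1 allows. Then $e_j$ is the total window length of some chain, which proves property 2. Jobs whose windows contain $t$ are pairwise incomparable. Every chain contains at most one of them, which proves property 3. ∎

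The next lemma relates the widths to the lower bound.

**Lemma 4.** *For every $y\in Y$ and real $u\ge0$, $\ \sum_jp_j\min\{1,uy_j\}\le G\,S(u)$.*

*Proof.* Build a network with a source, a sink, and nodes $j',j''$ for each job $j$. Join $j'$ to $j''$ by an arc of capacity 1 and profit $p_j$ per unit of flow. All other arcs have infinite capacity and no profit. They are a second arc from $j'$ to $j''$, an arc from $j''$ to $k'$ whenever $j\prec k$, arcs from the source to each $j'$ and to the sink, and arcs from each $j''$ to the sink.

Write $y$ as a convex combination of chains, and route $u$ units of flow accordingly, filling profitable arcs first. The profit is $\sum_jp_j\min\{1,uy_j\}$.

By integrality of network flows, this flow is a convex combination of integral flows of values $\lfloor u\rfloor$ and $\lceil u\rceil$. An integral flow of value $v$ splits into $v$ paths, so its profit is at most $\Lambda(v)\le G\,S(v)$. Since $S$ is linear between consecutive integers, the lemma follows. ∎

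**Corollary 1.** *Let $H$ be concave, nondecreasing and piecewise linear on $[0,\infty)$, with $H(0)=0$. For every positive $y\in Y$, $\ \sum_jp_jy_jH(w_j)\le G\langle H\rangle$.*

*Proof.* Take a bounded interval $[0,U]$ containing $m$ and all the widths. On this interval $H$ is a nonnegative combination of functions $\min\{u,\cdot\}$. For each of these the claim follows from Lemma 4 and (1), because $y_j\min\{u,w_j\}=\min\{1,uy_j\}$. ∎

### 4.1 Preemptive Schedules

**Lemma 5.** *Apply Lemma 3 with $\varphi(w)=w/S(w)$. Then $C^\circ_{\max}\le T$.*

*Proof.* Cut $[0,T]$ at all endpoints of windows. In a piece of length $\tau$, we process an amount $\tau y_jS(w_j)$ of each job $j$ whose window contains the piece. Over its whole window, job $j$ then receives exactly $p_j$.

Let $A$ be a set of $k$ jobs whose windows contain the piece. Then $\sum_{j\in A}y_j\le1$. Since $S$ is concave and $S(0)=0$,
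$$\sum_{j\in A}y_jS(w_j)\le S\Bigl(\sum_{j\in A}y_jw_j\Bigr)=S(k).$$
By Theorem 1 the required amounts fit in the piece. The windows enforce the precedence constraints. ∎

**Theorem 4.** *For every speed vector, $\gamma^\circ\le\rho^\circ\le\gamma^\circ+1$.*

*Proof.* The lower bound is Theorem 3. For real $w\ge1$, monotonicity and concavity give
$$\frac w{S(w)}\le f^\circ(\lceil w\rceil)\le F^\circ(w+1)\le F^\circ(w)+\frac1{s_1}.$$
So by Lemma 5,
$$C^\circ_{\max}\le\sum_jp_jy_jF^\circ(w_j)+\frac1{s_1}\sum_jp_jy_j.$$
The first term is at most $\gamma^\circ G$ by Corollary 1. The second is at most $G$ by Lemma 4 with $u=1$. ∎

### 4.2 Non-preemptive Schedules

A window of length about $p_jF(w_j)$ has room for $w_j$ copies of job $j$. We let $j$ take one of these positions at random. By property 3 of Lemma 3, each machine then has expected load at most 1 at every time. To control collisions we pool the machines into groups and leave some slack in each group.

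A fixed proportion of slack would cost a constant factor. We therefore use groups of growing size, and keep jobs that can use a large total speed out of the small groups. The losses then form a geometric series.

Scale the speeds so that $s_1=1$. This changes neither $\rho$ nor $\gamma$. For $w\ge1$ define
$$\kappa(w)=\Bigl(\frac w{F(w)}\Bigr)^{1/5},\qquad\varphi(w)=\Bigl(1+\frac{12}{\kappa(w)}\Bigr)F(w).$$
By Lemma 2, $1\le\kappa(w)\le w$. Apply Lemma 3 with this $\varphi$, and write $\kappa_j=\kappa(w_j)$ and $d_j=\varphi(w_j)$. Note that $y_jF(w_j)=\kappa_j^{-5}$. We will charge all losses to
$$R=\sum_jp_j\kappa_j^{-6}.$$

**Lemma 6.** *$R\le192\,G$ and $T\le\gamma G+12R$.*

*Proof.* Lemma 2 with $i=\lceil w_j\rceil\le2w_j$ gives $F(w_j)\le3w_j/S(w_j)$. That is, $S(w_j)\le3\kappa_j^5$.

Consider the jobs with $2^k\le\kappa_j<2^{k+1}$, if there are any, and let $u$ be their largest width. Each of them has $uy_j\ge1$. By Lemma 4 their total size is at most $G\,S(u)\le3\cdot2^{5(k+1)}G$. They contribute at most $96\cdot2^{-k}G$ to $R$. Summing over $k\ge0$ proves the first claim.

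For the second, $T=\sum_jp_jy_jF(w_j)+12R$, and Corollary 1 applies. ∎

Partition the indices $1,2,\dots$ into consecutive groups $\Gamma_1,\Gamma_2,\dots$ with $|\Gamma_\ell|=\ell^3$. Indices above $m$ have speed zero. Let $V_\ell$ consist of the first $\ell^3-\ell^2$ indices of $\Gamma_{\ell+1}$. Jobs will reserve time on $V_\ell$ but will run on $\Gamma_\ell$, whose machines are more numerous and at least as fast.

The *slots* of job $j$ on machine $i$ are the intervals
$$\bigl[a_j+(r-1)p_j/s_i,\ a_j+rp_j/s_i\bigr),\qquad r=1,\dots,\lfloor d_js_i\rfloor.$$
They are disjoint and lie in $I_j$. Slots on different machines count as different slots. A slot of $j$ is *usable* if its machine belongs to some $V_\ell$ with $\ell\ge\lfloor\kappa_j\rfloor$. Figure 1 divides the jobs into accepted and deferred ones.

> 1. **defer** every job with $\kappa_j<12$.
> 2. **foreach** other job, independently, **choose** one of its usable slots uniformly at random.
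> 3. **foreach** job that chose a slot, say $[b,b')$ on $V_\ell$: **defer** it if at least $\ell^3$ other jobs chose slots on $V_\ell$ that contain $b$.
> 4. **accept** the jobs that were not deferred.

**Fig. 1.** Procedure Choose-Slots

**Lemma 7.** *A job with $\kappa_j\ge12$ has at least $w_j$ usable slots.*

*Proof.* Drop the subscript $j$ and let $\bar w=(1+12/\kappa)w$. Then $d=\bar w/\kappa^5$. Concavity gives $d\ge F(\bar w)\ge f(\lfloor\bar w\rfloor)$. By (2), the total number of slots is $N(d)\ge\bar w-1$.

The groups $\Gamma_1,\dots,\Gamma_{\lfloor\kappa\rfloor}$ contain at most $\kappa^4$ machines. They carry at most $\kappa^4d=\bar w/\kappa$ slots.

Now let $\ell\ge\lfloor\kappa\rfloor$. The set $\Gamma_{\ell+1}\setminus V_\ell$ consists of the $4\ell^2+3\ell+1\le4(\ell+1)^2$ slowest members of $\Gamma_{\ell+1}$. It carries at most a fraction $4/(\ell+1)\le4/\kappa$ of the slots of that group.

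Since $1\le\bar w/\kappa$, the number of usable slots is at least
$$\Bigl(1-\frac4\kappa\Bigr)(\bar w-1)-\frac{\bar w}\kappa\ \ge\ \Bigl(1-\frac6\kappa\Bigr)\bar w=\Bigl(1+\frac6\kappa-\frac{72}{\kappa^2}\Bigr)w\ \ge\ w.\qquad∎$$

**Lemma 8.** *The expected total size of the deferred jobs is $O(R)$, with an absolute constant.*

*Proof.* The jobs deferred in step 1 have total size at most $12^6R$.

Let $\kappa_j\ge12$, and condition on $j$ choosing a slot $[b,b')$ on $V_\ell$. Another job $k$ has at most one slot containing $b$ on each machine, and none unless $b\in I_k$. By Lemma 7, it chooses any given slot with probability at most $y_k$. The count in step 3 is therefore a sum $X$ of independent indicators with mean at most
$$|V_\ell|\sum_{k:\,b\in I_k}y_k\le\ell^3-\ell^2.$$
The Chernoff bound states that $\Pr[X\ge\mu+t]\le\exp\bigl(-t^2/(2\mu+2t)\bigr)$ when $\mathbb E X\le\mu$ and $t>0$. So $j$ is deferred with conditional probability at most $e^{-\ell/2}$.

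Job $j$ has at most $\ell^3d_j$ slots on $V_\ell$. It chooses one of them with probability at most $\ell^3d_j/w_j\le2\ell^3\kappa_j^{-5}$. Hence it is deferred with probability at most
$$2\kappa_j^{-5}\sum_{\ell\ge\lfloor\kappa_j\rfloor}\ell^3e^{-\ell/2}\le\frac{2\kappa_j^{-5}}{\lfloor\kappa_j\rfloor}\sum_{\ell\ge1}\ell^4e^{-\ell/2}=O(\kappa_j^{-6}).$$
Multiplying by $p_j$ and summing completes the proof. ∎

**Lemma 9.** *If the deferred jobs have total size $D$, then $C^*_{\max}\le T+D$.*

*Proof.* No time lies in more than $\ell^3$ accepted slots on $V_\ell$. Otherwise the job whose slot starts last among them would have been deferred. By coloring intervals, we can assign the jobs accepted on $V_\ell$ to the $\ell^3$ machines of $\Gamma_\ell$ so that jobs on the same machine have disjoint slots. These machines exist whenever $V_\ell$ carries a slot. Each job takes no longer on its new machine than the length of its slot. Since $\ell\ge12$, machine 1 is unused.

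Let $D(t)$ and $D^-(t)$ be the total sizes of the deferred jobs with $a_j\le t$ and with $a_j<t$, respectively. Start an accepted job with slot $[b,b')$ at time $b+D(b)$. Run the deferred jobs with $a_j=t$ consecutively on machine 1 during $[t+D^-(t),\,t+D(t))$.

Jobs on the same machine do not overlap, because $D(t)\le D^-(t')\le D(t')$ whenever $t<t'$. Every job $j$ starts no earlier than $a_j+D^-(a_j)$ and ends no later than $e_j+D^-(e_j)$. Since $t+D^-(t)$ is increasing, property 1 of Lemma 3 shows that the precedence constraints hold. By property 2, the makespan is at most $T+D$. ∎

**Theorem 5.** *There is an absolute constant $c$ such that $\gamma\le\rho\le\gamma+c$ for every speed vector.*

*Proof.* The lower bound is Theorem 3. By Lemma 8, some outcome of Choose-Slots has $D=O(R)$. Lemmas 6 and 9 then give $C^*_{\max}\le\gamma G+O(R)=(\gamma+O(1))G$. ∎

Together with Lemma 1, this determines the gap of the greedy bound up to a constant factor for every set of machines.

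**Corollary 2.** *For every speed vector and every way of choosing maximal decompositions $\mathcal P$,*
$$\gamma\le\sup\frac{C^*_{\max}}{B_{\mathcal P}}\le\frac e{e-1}(\gamma+c),\qquad \gamma^\circ\le\sup\frac{C^\circ_{\max}}{B_{\mathcal P}}\le\frac e{e-1}(\gamma^\circ+1).$$

## 5 The worst speeds

### 5.1 Number of Machines

The first lemma uses the substitution from a standard proof of Hardy's inequality.

**Lemma 10.** *On any $m$ machines, $\gamma^\circ\le\frac14\ln m+2$ and $\gamma\le\frac12\ln m+4$.*

*Proof.* Lemma 2 gives $\gamma\le2\gamma^\circ$, so we only need the first claim. By Theorem 3 it suffices to bound $\sum_th_tw_t/S(w_t)$ for a layered instance with $\Lambda\le S$. The total size of such an instance is at most $S(m)$. So the layers with $w_t>m$ contribute at most 1. Each other layer contributes at most $h_tw_t/\Lambda(w_t)$.

Consider $z(u)=u\Lambda'(u)/\Lambda(u)$. It is nonnegative and equals 1 on $(0,1)$. Layer $t$ makes it drop by exactly $h_tw_t/\Lambda(w_t)$ at $u=w_t$. Between these points $\Lambda$ is linear, so
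$$z'(u)=\frac{z(u)(1-z(u))}u\le\frac1{4u}.$$
The drops at points of $[1,m]$ therefore add up to at most $1+\frac14\ln m$. ∎

**Lemma 11.** *The speeds $s_i=2^{-\lceil\log_4i\rceil}$, $1\le i\le m$, have $\gamma>\frac13\log_2m$.*

*Proof.* Let $L=\lfloor\log_4m\rfloor$. It suffices to show that $\gamma\ge\frac23(L+1)$. Since $\gamma\ge s_1F(1)=1$, we may assume $L\ge1$.

For $0\le k\le L$ we have $S(4^k)=(3\cdot2^k-1)/2$. Strictly before time $2^{k+1}$, a machine $i\le4^k$ can finish $2^{k+1}s_i-1$ unit jobs, and the other machines can finish none. The total is $2\cdot4^k-2^k$. Hence $f(2\cdot4^k)\ge2^{k+1}$.

For $1\le k\le L$, write $4^k=\frac23(2\cdot4^{k-1})+\frac13(2\cdot4^k)$. Concavity gives $F(4^k)\ge\frac43\,2^k$. In the sum $\sum_i(s_i-s_{i+1})F(i)$, each index $i=4^k$ with $1\le k<L$ thus contributes at least $\frac23$. The indices $i\ge4^L$ together contribute at least $2^{-L}F(4^L)\ge\frac43$. ∎

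Theorems 2, 4 and 5 and the last two lemmas give the following.

**Theorem 6.** *Taking suprema over all speed vectors with $m$ machines,*
$$\tfrac14\ln m\le\sup\rho^\circ\le\tfrac14\ln m+3,\qquad \tfrac13\log_2m\le\sup\rho\le\tfrac12\ln m+c+4.$$
*In particular, by Lemma 1, the bound of Chekuri and Bender has gap $\Theta(\log m)$, with or without preemption.*

### 5.2 Number of Distinct Speeds

**Theorem 7.** *Taking suprema over all speed vectors with $K$ distinct speeds and any number of machines,*
$$\sup\rho^\circ=2K,\qquad 2K\le\sup\rho\le2K+c.$$

*Proof.* For the upper bounds let
$$H(w)=\min\Bigl\{\frac w{s_1},\ \min_{1\le i\le m}\frac{w+i}{S(i)}\Bigr\}.$$
For $1\le i\le m$ we have $H(i)\le2i/S(i)\le2/s_i$. Only $K$ of the differences $s_i-s_{i+1}$ are nonzero, so $\langle H\rangle\le2K$. Lemma 2 gives $F\le H$. Hence $\gamma\le2K$, and Theorem 5 gives $\rho\le2K+c$.

Next, $w/S(w)\le\max\{w,i\}/S(i)$ for every $i\ge1$. So $w/S(w)\le H(w)$ for all real $w\ge1$. Lemma 5 and Corollary 1 give $\rho^\circ\le\langle H\rangle\le2K$.

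For the lower bounds take an integer $x\ge2$. For $0\le k<K$, class $k$ has $x^{4k+1}$ machines of speed $x^{-2k}$, and thus total speed $x^{2k+1}$. For $0\le t<2K$, layer $t$ has $x^{2t}$ jobs of size $x^{-t}$. We claim that
$$x^t\le S(x^{2t})\le(1+2/x)\,x^t\qquad(0\le t<2K).\tag{4}$$
For the left inequality, use $x^{4k}$ machines of class $k$ if $t=2k$, and all of class $k$ if $t=2k+1$. For the right one, apply $S(u)\le\sum_{l<k}x^{2l+1}+ux^{-2k}$ with $k=\lceil t/2\rceil$.

By (3) and (4), each layer takes time at least $1/(1+2/x)$, even with preemption. On the other hand,
$$\Lambda(x^{2t})=x^t\sum_{\tau=0}^{2K-1}x^{-|\tau-t|}\le(1+4/x)\,S(x^{2t}).$$
The function $\Lambda$ is linear between consecutive points of $0,1,x^2,\dots,x^{4K-2}$ and constant after the last. Since $S$ is concave and nondecreasing, $\Lambda\le(1+4/x)S$ everywhere. Therefore
$$\rho\ge\rho^\circ\ge\frac{2K}{(1+2/x)(1+4/x)},$$
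which tends to $2K$ as $x$ grows. ∎

## 6 Computing a maximal chain decomposition

Chekuri and Bender compute a maximal decomposition in $O(n^3)$ time. For unit jobs they state a bound of $O(n^{2.5})$; a proof appears in Cardinal et al. [4]. The only lower bound we know is the $\Omega(n^2)$ query bound of van der Hoog and Rutschmann [10].

The *combinatorial Boolean matrix multiplication conjecture* says that no combinatorial algorithm multiplies $\nu\times\nu$ Boolean matrices in time $O(\nu^{3-\varepsilon})$ for any $\varepsilon>0$. Here "combinatorial" has its usual informal meaning, which excludes fast algebraic matrix multiplication. Vassilevska Williams and Williams [17] showed that the conjecture is equivalent to the same statement for detecting a triangle in a graph with $\nu$ vertices.

**Theorem 8.** *Assume this conjecture and let $\varepsilon>0$. No combinatorial algorithm computes a maximal decomposition $\mathcal P$, or just the exact value $B_{\mathcal P}$ of one, in time $O(n^{3-\varepsilon})$. None does so for unit jobs in time $O(n^{2.5-\varepsilon})$. This holds even if $m\le n$ and the transitive closure is given.*

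*Proof.* Take a tripartite graph with parts $\{1,\dots,q\}$, $A$ and $A'$, where $|A|=|A'|=\nu$. Each vertex of $A\cup A'$ becomes a job of size 2. Each $i\le q$ gives jobs $l_i$ and $u_i$ of size $2i$, and a job $z_i$ of size 3. For $a\in A$, $b\in A'$ and $i,i'\le q$, the relations are as follows.

- $l_i\prec a$ if $ia$ is an edge, $a\prec b$ if $ab$ is an edge, and $b\prec u_i$ if $bi$ is an edge.
- $l_i\prec z_i\prec u_i$, $\ l_i\prec b$, $\ a\prec u_i$, and $l_i\prec u_{i'}$, regardless of the edges.

This relation is already transitive. We use $q$ machines of speeds $4q+3,4q-1,\dots,7$, and $2\nu$ machines of speed 4.

Let $Z_i=\{l_i,z_i,u_i\}$, a chain of length $4i+3$. Suppose exactly $Z_q,\dots,Z_{i+1}$ have been removed. A remaining chain that misses $l_i$ or $u_i$ has length at most $4i+2$. So does any chain other than $Z_i$ that contains both, unless it has the form $l_i\prec a\prec b\prec u_i$. Such a chain has length $4i+4$, and exists exactly when $i$ lies in a triangle.

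If the graph has no triangle, every maximal decomposition therefore begins with $Z_q,\dots,Z_1$. Their lengths equal the $q$ largest speeds. At most $2\nu$ chains remain, each of length at most 4, so $B_{\mathcal P}=1$. Otherwise let $i$ be the largest index in a triangle. The first $q+1-i$ chains have total length $S(q+1-i)+1$, so $B_{\mathcal P}>1$.

We may assume $\varepsilon\le\frac12$. To detect a triangle in a graph with $\nu$ vertices, take three copies of its vertex set as the parts. Then $q=\nu$ and $n=5\nu$, and the instance is built in $O(\nu^2)$ time. This proves the first claim.

For the second, replace each job of size $p$ by a chain of $p$ unit jobs that inherit its relations. A longest chain contains all or none of the pieces of each job, so the analysis is unchanged. Now $n=O(q^2+\nu)$. Split the first part into $O(\sqrt\nu)$ blocks of at most $\lceil\sqrt\nu\rceil$ vertices and treat each block separately. Each instance has $O(\nu)$ jobs, so the total time would be $O(\sqrt\nu\cdot\nu^{2.5-\varepsilon})=O(\nu^{3-\varepsilon})$. ∎

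The theorem concerns exact computation. It does not exclude faster scheduling algorithms that use approximate decompositions.

## 7 Conclusions

Up to an additive constant, the worst instances for the best chain decomposition bound are layered, and the gap can be read off from the problem of scheduling independent unit jobs. An analysis against this bound, or against its greedy version, cannot give a ratio of $o(\log m)$ or a ratio below $2K$.

Two constants remain undetermined. Without preemption, the coefficient of $\ln m$ lies between $1/(3\ln2)$ and $1/2$. By Theorem 5, finding it is a question about $\gamma$ alone and no longer involves precedence constraints. We also do not know how much of the factor $e/(e-1)$ in Corollary 2 is needed for maximal decompositions.
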